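# A graphical criterion for rational-valued equilibria in multi-agent influence diagrams with shared utility nodes and sufficient recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite two-player game with rational payoffs has an equilibrium in rational numbers, while a three-player game may not. We locate the corresponding boundary for multi-agent influence diagrams (MAIDs) in which agents have sufficient recall and each utility node may pay every agent. A *trio* consists of three decisions of different agents that lie in one strongly connected component of the relevance graph and have a common utility descendant. If there is no trio, each component reduces to a polymatrix game over polytopes. Every game with rational data then has a rational equilibrium, and for a fixed graph finding one exactly is in PPAD. The criterion is complete when every decision has a private payoff shock: a graph with a trio then carries a game with rational data and no rational equilibrium. For such graphs with a single common outcome node we obtain a dichotomy. Exact equilibrium computation is in PPAD if each component involves at most two agents, and is FIXP-complete otherwise.

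*JEL classification:* C63; C72; D82

## 1. Introduction

What it means to solve a game exactly changes between two players and three. Bimatrix games have rational equilibria, which pivoting algorithms find. Three-player games may have only irrational equilibria (Nash, 1951), and solving them is complete for the class FIXP of algebraic fixed point problems (Etessami and Yannakakis, 2010).

In structured games, counting players does not locate this boundary. Perfect information games and polymatrix games have rational equilibria with any number of players. On the other hand, the usual proof for two-player dynamic games needs perfect recall, which compact models give up in order to keep their decision rules small.

The question is built into the multi-agent influence diagrams (MAIDs) of Koller and Milch (2003). Their algorithm splits a game into the strongly connected components of its relevance graph, and passes each to a subroutine that is assumed to be exact. They ask what the structure inside a component means, and whether it can be exploited.

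In this paper, we show that this structure decides whether exact rational solutions are guaranteed. Throughout, agents have sufficient recall and utility nodes are shared, so that each can carry a payoff for every agent. The obstruction is a *trio*: three decisions of different agents, in one component, with a common utility descendant.

Without a trio, we show that every component has a sequence form with pairwise payoffs, even when agents forget. This yields rational equilibria, and for a fixed graph it places the exact problem in PPAD, the class of bimatrix games.

For the converse, we assume that each decision has a privately observed payoff shock. Every trio then produces a game with no rational equilibrium, although the feedback responsible may pass through arbitrarily many decisions. When the feedback passes through a single utility node, we prove FIXP-completeness.

Section 2 sets out the model, and Section 3 states the criterion. Sections 4 and 5 prove soundness and completeness. Section 6 discusses related work, and Section 7 the remaining questions.

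## 2. Diagrams and relevance

### 2.1. Representation

A *diagram* $G$ is a directed acyclic graph of chance, decision and utility nodes. Each decision has an owner, and utility nodes have no children. We write $Fa(X)=Pa(X)\cup\{X\}$. Ancestors and descendants are proper, but $An(U)$ denotes $U$ together with its ancestors. We assume that every decision has a utility descendant, since other decisions affect no payoff.

A *game on $G$* specifies finite domains and a conditional probability table for each chance node. For each utility node $U$ and each agent, it specifies a payoff function of $Pa(U)$. An agent receives the sum of his payoffs. Thus a utility node is *shared*: in the notation of Koller and Milch, it is a bundle of nodes with the same parents, one per agent. The agents' payoff functions are unrelated.

A *context* of a decision $D$ is an instantiation $p$ of $Pa(D)$. A *profile* $\pi$ gives a rule $\pi_D(d\mid p)$ for each decision. It is an *equilibrium* if no agent gains by changing any set of his rules. A game or profile is *rational* if all its numbers are rational. In complexity statements, $G$ is fixed and the input lists the domains and tables.

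### 2.2. Blocks and reliance

**Definition 2.1.** Let $U$ be a utility descendant of a decision $D$. Restrict $G$ to $An(U)$ and delete all edges whose tail is in $Fa(D)$. The connected pieces that remain are the *$(D,U)$-blocks*, and $K(D,U)$ is the block containing $U$. We say that $D$ *relies on* a decision $B$ *through $U$* if $B\in K(D,U)$. Two decisions are *linked through $U$* if each relies on the other through $U$.

Note that $\{D\}$ is a block by itself. By the edge-deletion test for d-separation (Darwiche, 2009, Chapter 4), reliance through some utility node is exactly s-reachability. It defines the relevance graph, whose maximal strongly connected sets we call *components*. A diagram has *sufficient recall* if no cycle of reliance consists of one agent's decisions (Milch and Koller, 2008). Perfect recall implies this condition.

**Lemma 2.1.** *Let $U$ be a utility descendant of $D$.*

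(i) *Every node of $An(U)\setminus K(D,U)$ is $D$ or an ancestor of $D$.*

(ii) *If $B\ne D$ is a decision in $An(U)\setminus K(D,U)$, then $K(D,U)\cup\{D\}\subseteq K(B,U)$.*

**Proof.** A directed path to $U$ from a node that is neither $D$ nor an ancestor of $D$ avoids $Fa(D)$. This gives (i).

In (ii), $B$ is an ancestor of $D$, so (i) applied to $B$ gives $D\in K(B,U)$. Consider a surviving edge inside $K(D,U)$, with tail $Z\notin Fa(D)$. If $Z$ were in $Fa(B)$, then $B$ would be in the block of $Z$. So every such edge also survives the deletion for $B$. □

**Corollary 2.1.**

(i) *A decision relies on every decision that descends from it.*

(ii) *If $D$ relies on $E$ but not conversely, then $D$ is an ancestor of $E$ and relies on everything on which $E$ relies.*

(iii) *Two decisions that rely on each other are linked through some utility node.*

**Proof.** Part (i) and the first claim of (ii) follow from Lemma 2.1(i). For the second claim, apply Lemma 2.1(ii) at each utility descendant of $E$. For (iii), name the decisions so that $D$ is not an ancestor of $E$, and choose $U$ with $E\in K(D,U)$. Then $D\in K(E,U)$ by Lemma 2.1(i). □

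Under sufficient recall, linked decisions have different owners. Moreover, a decision relies on another decision of its owner only if the latter descends from it.

### 2.3. Factoring the payoff

Restrict $G$ to the ancestors of $D$ and delete the edges with tail in $Pa(D)$. Call the resulting connected pieces the *past blocks* of $D$. By Lemma 2.1(i), the $(D,U)$-blocks are $\{D\}$, $K(D,U)$, and the past blocks not contained in $K(D,U)$. A past block is *idle* if it is contained in no $K(D,U)$. Thus $D$ relies on an ancestor decision exactly when that decision's past block is not idle.

For a past block $K$, let $\phi_K(p)$ be the product of the conditional probabilities of its nodes, summed over $K\setminus Pa(D)$ with $Pa(D)$ fixed at $p$. It takes values in $[0,1]$, and is a polynomial with nonnegative coefficients in the rules of the decisions in $K$.

Every family in $An(U)$ lies within one block together with $Fa(D)$. The chain rule therefore gives, for any payoff function $u$ at $U$,

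$$
\mathbb E_\pi[u]=\sum_{p,d}\pi_D(d\mid p)\,\psi(p,d)\prod_{K\not\subseteq K(D,U)}\phi_K(p), \tag{1}
$$

where $\psi$ involves only the rules in $K(D,U)$. Let $m_D$ be the product of $\phi_K$ over the idle blocks. Then any sum $F$ of expected payoffs has the form

$$
F=(\text{terms free of }\pi_D)+\sum_{p,d}\pi_D(d\mid p)\,m_D(p)\,v_D(p,d), \tag{2}
$$

where $v_D$ involves only rules on which $D$ relies. The factor $m_D$ does not depend on $F$.

**Proposition 2.1.** *Under sufficient recall every game has an equilibrium, and for fixed $G$ finding one is in FIXP.*

**Proof.** Let $v_D$ correspond to the payoff of the owner of $D$. Apply Nash's map at each context, with $v_D(p,\cdot)$ as the payoff vector. This continuous map has an algebraic circuit of polynomial size, and at a fixed point each rule maximizes $v_D(p,\cdot)$.

Undo any unilateral deviation from a fixed point one decision at a time, in reverse topological order. When $D$ is restored, its descendants have been restored, so $v_D$ has its value at the fixed point. Since $m_D\ge0$, no step lowers the deviator's payoff. □

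## 3. The criterion

**Definition 3.1.** A *trio* consists of three decisions with distinct owners that lie in one component and have a common utility descendant. It is *tight* if one of them is linked to both others through the same utility node.

**Definition 3.2.** A diagram has *private shocks* if every decision $D$ has a parentless chance parent $S_D$ and a utility child $V_D$ such that $Pa(V_D)=Fa(D)$ and the only children of $S_D$ are $D$ and $V_D$. We call $S_D$ a *shock* and $V_D$ a *cost node*.

Shocks allow the cost of a move to depend on what the mover knows, including a private signal.

Adding shocks and cost nodes changes neither the relevance graph nor the trios. To see this, let $U$ be an existing utility descendant of $E$. Every ancestor of $V_E$ is an ancestor of $U$. We have $K(E,V_E)=\{V_E\}$. If $D$ is an ancestor of $E$, then $Fa(E)\setminus Fa(D)\subseteq K(D,U)$, so

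$$
K(D,V_E)\setminus\{V_E\}\subseteq K(D,U). \tag{3}
$$

The shock itself is a pendant node of $An(U)$. By (3), adding cost nodes also preserves the idle blocks.

**Theorem 3.1** (Soundness). *Let $G$ have shared utility nodes, sufficient recall and no trio. Then every rational game on $G$ has a rational equilibrium. For fixed $G$, finding one exactly is in PPAD.*

**Theorem 3.2** (Completeness). *Let $G$ have shared utility nodes, sufficient recall, private shocks and a trio. Then some rational game on $G$ has no rational equilibrium. If $G$ has a tight trio, exact equilibrium computation on $G$ is FIXP-complete.*

**Corollary 3.1.** *Fix $G$ with shared utility nodes, sufficient recall and private shocks. Suppose that, apart from the cost nodes, it has one utility node, which descends from every decision. Exact equilibrium computation on $G$ is in PPAD if every component involves at most two agents, and is FIXP-complete otherwise.*

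**Example 3.1.** Any number of agents each steer a separate Markov chain, observing only its current state. Payoffs arise between pairs of agents, according to their states and actions. All decisions may lie in one component, and every agent forgets his past. There is no trio, so rational data give a rational equilibrium.

**Example 3.2.** A sender observes a state $W$ and makes a public move $B$. Two other agents then choose $H$ and $F$ simultaneously. One utility node has parents $W,H$ and another has parents $H,F$. No utility node has three decisions as parents, yet $B,H,F$ form a trio, which is not tight. With shocks, irrational numbers can be unavoidable. If $F$ belongs to the sender instead, the trio disappears.

**Example 3.3.** Keep the three agents of Example 3.2, but use one utility node with parents $W,H,F$ and no shocks. The trio is now tight. Nevertheless, the sender can make a constant move, which the others ignore while playing a bimatrix equilibrium. So the assumption of shocks cannot simply be dropped from Theorem 3.2.

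## 4. Soundness

In this section $G$ has sufficient recall and no trio. By (3), we may assume that every decision $D$ has a utility child with parents $Fa(D)$.

### 4.1. Separating the agents

Under perfect recall, the probability of reaching an information set splits into the mover's contribution and everyone else's. With forgetting this fails: the probability of a state in a stochastic game entangles the agents' earlier rules. We show that the forgotten past cannot entangle agents within one component.

**Theorem 4.1.** *Let $D$ lie in a component $C$, and let $K$ be an idle block of $D$ containing a decision of $C$. Then all decisions in $K$ lie in $C$ and have the same owner.*

**Proof.** Take a path $D=H_0,\dots,H_\ell\in K$ in $C$, each decision relying on the next. Let $j$ be the largest index such that $K$ is contained in an idle block $K'$ of $H_j$. Then $j<\ell$, since $H_\ell$ is not its own ancestor. Put $H=H_{j+1}$, and choose $U$ with $H\in K(H_j,U)$.

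The set $K'$ is an $(H_j,U)$-block that does not contain $H$. Hence no surviving edge of $K'$ has its tail in $Fa(H)$, and $K'$ lies within one $(H,U)$-block. This is either $K(H,U)$ or a past block of $H$, and in the latter case it is not idle, by the choice of $j$. In both cases $H$ relies on every decision in $K$.

Conversely, each decision in $K$ lies outside $K(H_j,U)$, so it relies on $H$ by Lemma 2.1(ii). These decisions therefore lie in $C$, and by sufficient recall none belongs to the owner of $H$. They and $H$ are all ancestors of $U$. As there is no trio, they have a single owner. □

### 4.2. A sequence form for each component

Order the components $C_1,\dots,C_n$ so that each relies only on itself and earlier ones, and fix one of them, $C$. A decision that is an ancestor of $D\in C$ relies on $D$, so it lies in $C$ or in a later component. By Theorem 4.1 we can rewrite the product in (2) as

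$$
m_D(p)\,v_D(p,d)=o_D(p)\,w_D(p)\,g_D(p,d).
$$

The factors are as follows.

- $o_D$ collects the idle blocks with no decision of $C$. It involves only later components.
- $w_D$ collects the idle blocks that contain decisions of $C$ belonging to the owner of $D$. It involves only his decisions in $C$ that are ancestors of $D$.
- $g_D$ is the rest. It involves no later component, and among that owner's decisions it involves only descendants of $D$.

Let $\sigma$ and $\sigma'$ be two choices of one agent's rules in $C$, with all other rules fixed. Changing from $\sigma$ to $\sigma'$ one decision at a time, in topological order, gives

$$
F(\sigma')-F(\sigma)=\sum_{D,p}o_D(p)\,w_D^{\sigma'}(p)\sum_d(\sigma'_D-\sigma_D)(d\mid p)\,g_D^{\sigma}(p,d). \tag{4}
$$

This holds for every sum $F$ of expected payoffs, including those of other agents. Contexts that have probability zero under all profiles contribute nothing, and we omit them. Define the agent's *plan* by

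$$
r_D^\sigma(p,d)=w_D^\sigma(p)\,\sigma_D(d\mid p).
$$

**Lemma 4.1.** *In a rational game, fix rational rules outside $C$. The plans of each agent form a rational polytope, whose rational points come from rational rules. Each expected payoff is a sum of rational bi-affine functions of the plans of pairs of agents.*

**Proof.** Take $\sigma$ uniform in (4). Since $w_D(p)=\sum_d r_D(p,d)$, every $F$ is an affine function of one agent's plan when the other rules are fixed.

Apply this to the probability of a context $p$ of his decision $E$, which is an expected payoff at the utility node with parents $Fa(E)$. Make all other rules uniform. The probability is then a positive constant times $w_E(p)$, because no other past block contains a decision of his in $C$. Only ancestors of $E$ contribute to (4). Hence $w_E(p)=\omega_{E,p}(r)$ for a rational affine function $\omega_{E,p}$ of the coordinates at those ancestors. Every plan thus satisfies

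$$
r\ge0,\qquad \sum_d r_E(p,d)=\omega_{E,p}(r)\quad\text{for all }E,p. \tag{5}
$$

Conversely, given a solution of (5), normalize each $r_E(p,\cdot)$ to obtain a rule, using the uniform distribution when the sum is zero. Induction in topological order shows that these rules have plan $r$.

Finally, the ancestors in $C$ of a utility node belong to at most two agents. Its expected payoff is therefore a function of two plans, affine in each. Interpolation at rational affine bases of the two polytopes gives rational coefficients. □

For fixed $G$, all these data can be computed in polynomial time by direct summation and linear programming.

We use the following result of Etessami and Yannakakis (2010). Suppose a map from a rational box to itself is given by a circuit of additions, maxima, minima, rational constants and multiplications by rational constants. Then it has a rational fixed point of polynomial size, and finding one is in PPAD.

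**Lemma 4.2.** *The game of Lemma 4.1 has a rational equilibrium. For fixed $G$, finding one is in PPAD.*

**Proof.** Write the product of the plan polytopes as $X=\{r\in[0,1]^N: Ar=b\}$. By Lemma 4.1, the vector $c(r)$ of the agents' gradients in their own plans is affine. We need $r\in X$ with $c(r)\cdot(r'-r)\le0$ for all $r'\in X$.

Consider the map
$$
(r,y)\mapsto\big(r+c(r)-A^{\top}y,\ \ y+Ar-b\big),
$$
truncated coordinatewise to the box $[0,1]^N\times[-\Lambda,\Lambda]^{N'}$. At a fixed point, every $r'\in X$ satisfies
$$
c(r)\cdot(r'-r)\le-y\cdot(Ar-b)=-\Lambda\|Ar-b\|_1 .
$$
By Hoffman's (1952) bound, some $r'\in X$ has $\|r'-r\|_1\le h\|Ar-b\|_1$, where $h$ has polynomial bit length. Choose $\Lambda$ greater than $h$ times the maximum of $\|c\|_\infty$ on the cube. Then $Ar=b$, and $r$ is as required. □

### 4.3. Assembling an equilibrium

We now use the divide-and-conquer scheme of Koller and Milch, with Lemma 4.2 as its subroutine.

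**Algorithm 4.1.**

1. Let $\pi$ be the uniform profile.
2. For $i=1,\dots,n$, replace the rules in $C_i$ by a rational equilibrium of the game in which all other rules are fixed at $\pi$.
3. Output $\pi$.

**Proof of Theorem 3.1.** We first show that the rules chosen for $C_i$ remain an equilibrium in $C_i$, whatever rules are used in later components.

Fix an agent, and let $F$ be his payoff. Going backward through his decisions in $C_i$, choose $\sigma^*$ to maximize $g_D^{\sigma^*}(p,\cdot)$ at each context. This choice does not involve later components. By (4), the loss from using any $\sigma'$ in place of $\sigma^*$ is
$$
\sum_{D,p}o_D(p)\,\ell_D(p),
$$
where $\ell_D(p)\ge0$ does not involve them either. For the chosen rules, the loss is zero when the later rules are uniform. A factor $o_D(p)$ that vanishes at uniform rules vanishes identically, as its coefficients are nonnegative. So the loss is always zero.

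Now undo any unilateral deviation from the output in the order $C_1,\dots,C_n$. No step lowers the deviator's payoff, so the output is an equilibrium.

For fixed $G$, the algorithm makes a constant number of calls of polynomial size. PPAD is closed under such reductions (Buss and Johnson, 2012). □

## 5. Completeness

In this section $G$ has sufficient recall and private shocks.

### 5.1. Games with hidden labels

A *label* is a quantity with a finite range, attached to a set of chance and decision nodes called its *carriers*. A node *sees* the label if its family contains a carrier. Let $A$ be a decision and $\mathcal U$ a set of its utility descendants. A label is *hidden from $A$ along $\mathcal U$* if its carriers are the non-utility nodes of
$$
\bigcup_{U\in\mathcal U}K(A,U)\setminus Fa(A).
$$
Then $A$ does not see it. Every decision in one of these blocks sees it, because its shock is a carrier. A decision that is an ancestor of every $U\in\mathcal U$, but lies in none of the blocks, does not see it.

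Given some labels of this kind, we build a game. The value of a node is either $\bot$ or a value for each label it carries. Its parents are *consistent* if none is $\bot$ and they agree on common labels. The labels they then display form the node's *view*.

- A chance node with inconsistent parents takes the value $\bot$. Otherwise it copies those of its labels that are in its view, and draws the others uniformly.
- A decision with inconsistent parents must choose $\bot$. Otherwise it either *stops*, choosing $\bot$, or *continues*, copying its labels from its view.
- A utility node pays amounts that depend on its view, and pays zero if its parents are inconsistent.

We assign to each view of each decision a rational interval $[\alpha,\beta]$ with $\alpha>0$, by default $[1,1]$. The shock contains, besides its labels, an independent die. For each interval used at that decision, the die has two faces with probabilities $\kappa\alpha$ and $\kappa(\beta-\alpha)$. Here $\kappa>0$ is small enough to leave one further face with positive probability.

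At a given view, the decision must continue on the first face of its interval, is *free* on the second, and must stop on all other faces. It thus continues with probability $\kappa x$, where $x\in[\alpha,\beta]$ is the *weight* of the view. Any breach of these restrictions costs the owner a large penalty at the cost node.

**Lemma 5.1.**

(i) *The probability that $U$ has a given view is a sum over the labelings of $An(U)$ that extend this view and in which every family agrees. Each labeling contributes a positive constant times the product of the weights at the decisions' views. If a label is hidden from $A$ along a set containing $U$, then in each such labeling all decisions in $K(A,U)$ see the same value of it as $U$ does.*

(ii) *In every equilibrium, a weight is at the top of its interval if its owner's payoff has positive derivative in it, and at the bottom if the derivative is negative.*

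**Proof.** Part (i) follows from the chain rule, since $\bot$ propagates along all edges. For its last claim, the tail of each surviving edge of $K(A,U)$ is a carrier and belongs to the families of both endpoints.

For (ii), let the penalty exceed the range of all other payoffs combined. If an agent breaches a restriction with positive probability, he gains by replacing all his forbidden actions with permitted ones. So an equilibrium obeys the restrictions at every context of positive probability.

All obedient profiles have the same contexts of positive probability, because each action permitted on a free face is compulsory on some other face. A change at a free context therefore leads only to contexts where the restrictions are obeyed. Its effect is given by the stated derivative. □

The constants in (i) depend on the intervals only through a power of $\kappa$ determined by $U$. We absorb this factor into the payoffs.

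### 5.2. Tight trios

Consider the following problem. Given rational quadratic polynomials $Q_1,\dots,Q_n$, find $x\in[1,2]^n$ such that

$$
Q_i(x)>0\Rightarrow x_i=2,\qquad Q_i(x)<0\Rightarrow x_i=1. \tag{6}
$$

For $n=1$ and $Q_1=2-x_1^2$, the only solution is $\sqrt2$.

The problem is also FIXP-hard. Given a three-player game, shift the box to $[0,1]^n$ and use variables $p_{a,s}$ and $t_a$, for each player $a$ and action $s$. Assign them the polynomials
$$
\tfrac12+\delta u_a(s,p_{-a})-t_a\qquad\text{and}\qquad\sum_s p_{a,s}-1,
$$
where $\delta>0$ is such that $|\delta u_a|<\frac12$ on the box. A sum above $1$ forces $t_a=1$ and hence $p_a=0$. A sum below $1$ forces $t_a=0$ and hence all $p_{a,s}=1$. So each sum is $1$, and the remaining conditions say that $p$ is an equilibrium. Finding one is FIXP-complete (Etessami and Yannakakis, 2010).

**Proposition 5.1.** *If $G$ has a tight trio, an instance of (6) can be converted in polynomial time into a rational game on $G$ in which, at every equilibrium, $n$ designated weights solve (6).*

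**Proof.** Let $Y$ be linked through $U$ to $X$ and $Z$, named so that $Z$ is not an ancestor of $X$. Then $Z\in K(X,U)$. Use three labels $i,j,k$, hidden along $\{U\}$ from $Y,X,Z$ respectively, with $k\in\{0,1\}$.

The decision $Y$ sees $(j,k)$, and $Z$ sees $(i,j)$. The decision $X$ sees $i$ and possibly $k$. By Lemma 5.1(i), we can give each of the three owners any linear combination of the monomials
$$
x_{ik}\,y_{jk}\,z_{ij}
$$
as his payoff. Write $x_i=x_{i0}$ and $y_j=y_{j0}$. If $X$ does not see $k$, then $x_{i1}=x_i$, and we put $e=1$. Otherwise we fix $x_{i1}=1$ and put $e=2$. All weights not mentioned below equal $1$, including $x_0$, $y_0$ and every $y_{j1}$.

Each monomial contains one weight of each agent, so we may prescribe the derivatives separately. For $x_i$ we can have any combination of the terms $y_jz_{ij}$. For $y_j$ we can have any combination of the terms $x_iz_{ij}$. For $z_{ij}$ we can have $x_iy_j-x_{i1}$.

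*Division.* Let $x_c\in[1,2]$ and $y_*\in[2^{-5},2^5]$ be weights, with $z_{i*}=1$ for all $i$. Take new indices $a$ and $j$, and prescribe:

| Weight | Interval | Derivative |
|---|---|---|
| $y_j$ | $[2^{-9},2^9]$ | $x_c-x_az_{aj}$ |
| $z_{aj}$ | $[2^{-9},2^9]$ | $x_ay_j-x_{a1}$ |
| $x_a$ | $[2^{-7},2^7]$ | $y_jz_{aj}-y_*$ |

If the first derivative is positive, then $y_j$, $z_{aj}$ and $x_a$ are in turn forced to their upper ends, which makes it negative. The opposite sign is excluded in the same way. Hence $z_{aj}=x_c/x_a$, which is interior, and so $y_j=x_{a1}/x_a$.

The third derivative is then $x_c/x_a^e-y_*$. It is positive at the lower end of the interval of $x_a$ and negative at the upper end. Therefore
$$
x_a=(x_c/y_*)^{1/e}.
$$

*Multiplication.* Suppose that $x_b\in[1,4]$ in every equilibrium. Introduce a new weight $y_*$, and apply the division gadget to $x_0$ to obtain $x_{a'}=y_*^{-1/e}$. Give $y_*$ the derivative $x_{a'}-x_b$. This is positive at $y_*=2^{-5}$ and negative at $y_*=2^5$, so $y_*=x_b^{-e}$. A second division gadget yields $x_bx_c^{1/e}$. Performing this construction $e$ times yields $x_bx_c$, for any $x_b,x_c\in[1,2]$.

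*The instance.* Give $x_1,\dots,x_n$ the interval $[1,2]$, and build all their pairwise products. Each $Q_i(x)$ is now a linear combination of weights of $X$. Make it the derivative of a new weight $y\in[\frac12,\frac32]$, and give $x_i$ the derivative $y-1$. This enforces (6). The label ranges have size $O(n^2)$, so for fixed $G$ the tables have polynomial size. □

Each $x_i-1$ is a single entry of the equilibrium profile. Together with Proposition 2.1, this proves Theorem 3.2 when there is a tight trio.

### 5.3. The structure of other trios

**Lemma 5.2.** *Suppose $G$ has a trio but no tight trio. Then there are distinct decisions $P_0,\dots,P_m=B$, with $m\ge2$ even, and utility nodes $U_0,\dots,U_{m-1}$ such that:*

(a) *$P_i$ and $P_{i+1}$ are linked through $U_i$. The owner of $B$ owns exactly $P_2,P_4,\dots,P_m$ among these decisions.*

(b) *$P_i$ does not rely on $P_j$ if $1\le i\le j-2$, and $K(P_0,U_0)$ contains no $P_j$ with $j\ge2$.*

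(c) *$B$ is an ancestor of $P_0,\dots,P_{m-2}$, and $P_i,P_{i+1}\in K(B,U_i)\cup\{B\}$ for every $i<m$.*

(d) *If $r<i$ and $P_r\in An(U_i)$, then $P_r\in K(P_i,U_i)$.*

(e) *If $j$ is even and $i+2\le j<m$, then $P_j\notin An(U_i)$.*

**Proof.** Let $P,P'$ be linked through $U$, and let $B\in An(U)$ be a decision of a third owner. Then $B$ is linked to neither through $U$. If one of them does not rely on $B$ through $U$, Lemma 2.1(ii) shows that $B$ relies on both. So exactly one of the following holds.

- Neither relies on $B$ through $U$, and $B$ is an ancestor of both.
- $B$ relies on neither through $U$, and both are ancestors of $B$.

Call $(P,P',U,B)$ a *configuration* if the first case holds and $B$ is in the component of $P$. For the first case it suffices that $B$ be an ancestor of one of the pair.

*A configuration exists.* Take a trio $X,Y,Z$ with common descendant $U$, where $X$ is not an ancestor of the others. If, say, $Y$ is not an ancestor of $X$, then $X,Y$ are linked through $U$, and $(X,Y,U,Z)$ is a configuration. Otherwise both are ancestors of $X$. The first step of a shortest reliance path from $X$ to $Y$ links $X$ to some $X'$, by Corollary 2.1. One of $Y,Z$ has an owner different from those of $X$ and $X'$, and completes a configuration.

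Choose a configuration $(P_0,P_1,U_0,B)$ and a reliance path $P_1,\dots,P_m=B$ with $m$ as small as possible over all such choices. This gives the first part of (b). Since $P_0$ and $P_1$ can be exchanged, $P_0$ is not on the path and relies on no $P_j$ with $j\ge3$.

*Proof of (a) and (c).* For $1\le i\le m-2$, Corollary 2.1(ii) and minimality show that $P_{i+1}$ relies on $P_i$, so the two are linked through some $U_i$. If $B$ is an ancestor of $P_{i-1}$ and $2\le i\le m-2$, then $B\in An(U_{i-1})\setminus K(P_i,U_{i-1})$. So by induction $B$ is an ancestor of $P_0,\dots,P_{m-2}$.

Lemma 2.1(ii) now gives $P_i,P_{i+1}\in K(B,U_i)$ for $i\le m-2$. In particular $B$ relies on $P_{m-1}$, and these two are linked through some $U_{m-1}$.

For $1\le i\le m-2$, the owner of $B$ owns one of $P_i,P_{i+1}$. Otherwise $(P_i,P_{i+1},U_i,B)$ would be a configuration with a shorter path. He cannot own both, and he owns none of $P_0,P_1,P_{m-1}$. This gives the ownership pattern, and shows that $m$ is even.

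*Proof of (b).* It remains to show $P_2\notin K(P_0,U_0)$. For $m=2$ this is part of the definition of a configuration. Let $m>2$, and suppose $P_2\in An(U_0)$. Either $(P_0,P_1,U_0,P_2)$ is a configuration, or $P_0$ is an ancestor of $P_2$ and $(P_2,P_1,U_1,P_0)$ is one. In both cases there is a path with two nodes, contrary to minimality.

*Proof of (d).* If (d) fails, then $P_r$ is an ancestor of $P_i$ and relies on $P_{i+1}$, by Lemma 2.1. This is possible only for $(r,i)=(0,1)$. Then $(P_2,P_1,U_1,P_0)$ is a configuration with a path of two nodes. So $m=2$ and $P_0$ is an ancestor of $B$, contradicting (c).

*Proof of (e).* Take a violation with $i$ least. By (b), $P_j$ is an ancestor of $P_i$. If $i\ge1$, it is then an ancestor of $U_{i-1}$, so we must have $i=0$. But then $(P_0,P_1,U_0,P_j)$ is a configuration with a shorter path. □

### 5.4. An irrational game on the chain

We let $B$ divide probability between two signals. For each signal, the chain computes a reciprocal of its probability and carries the result to $P_0$, whose behavior enters the payoff of $B$. Indifference between the signals then becomes a quadratic equation.

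**Proposition 5.2.** *If $G$ contains decisions as in Lemma 5.2, some rational game on $G$ has no rational equilibrium.*

**Proof.** *Labels.* For $0\le i<m$, let $\lambda_i\in\{-,0,+\}$ be hidden from $P_i$ along $\{U_{i-1},U_i\}$, omitting $U_{-1}$. Let the *signal* $k\in\{1,2\}$ be hidden from $B$ along all the $U_i$.

We make one change to Section 5.1: $B$ also carries the signal, and chooses it when continuing. Its child on a directed path to $U_i$ lies in $K(B,U_i)$. So whenever $U_i$ has a view, the signal in that view is the one chosen by $B$.

By (b) and (c), the view of $B$ consists of $\lambda_{m-1}$ alone. At the view $\lambda_{m-1}=-$, the two signals have weights
$$
\xi_1=x,\qquad \xi_2=3-x,\qquad x\in[1,2].
$$
Three faces of probability $\kappa$ achieve this: one forces each signal, and one leaves the choice between them free. On the remaining face $B$ must stop. At other views both signals have weight $1$. Lemma 5.1 applies as before.

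Let $t_i^k$ be the labeling with signal $k$, with $\lambda_j=+$ for $j\le i$, and with $\lambda_j=-$ for $j>i$. Let $n_i^k$ be the same labeling with $\lambda_i=0$. The decision $P_i$ has the same view in $t_{i-1}^k$, $t_i^k$ and $n_i^k$, and this view includes $k$. Its weight is a variable $x_i^k$. All other weights are $1$.

*Polynomials.* Let $T_i^k$ (for $i\le m-2$) and $N_i^k$ (for $i\le m-1$) be the probabilities that $U_i$ has its view in $t_i^k$ and in $n_i^k$. They have nonnegative coefficients as polynomials in the weights, and Lemma 5.1(i) gives four facts.

1. Neither involves a variable of $P_r$ with $r<i$. By (d), such a decision, if it is an ancestor of $U_i$, sees $\lambda_i\ne-$, unlike at its variable views.
2. $N_i^k$ involves no variable of $P_{i+1}$, which sees $\lambda_i=0$.
3. By (c), the weights of $P_i$, $P_{i+1}$ and $B$ occur only with signal $k$.
4. Some monomial of $T_i^k$ is divisible by $x_i^kx_{i+1}^k\xi_k$, and some monomial of $N_i^k$ by $x_i^k$. These come from the labelings $t_i^k$ and $n_i^k$ themselves.

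Differentiate in $x_i^k$, using (2) for $i\ge1$ and (1) for $i=0$. The derivatives of $N_i^k$, $T_i^k$ and $T_{i-1}^k$ have a common positive factor $M_i^k$, which involves neither neighbor of $P_i$. By (b), the remaining factors involve no $P_j$ with $j\ge i+2$. By the four facts, they are as follows.

- For $N_i^k$, a positive constant.
- For $T_i^k$, a strictly increasing affine function of $x_{i+1}^k$.
- For $T_{i-1}^k$ with $i<m-1$ odd, a strictly increasing affine function of $x_{i-1}^k$. Here (e) excludes $P_{i+1}$.
- For $T_{m-2}^k$ with $i=m-1$, a bi-affine function $q(x_{m-2}^k,\xi_k)$ with nonnegative coefficients and a positive product term. By symmetry, $q$ is the same for both signals.

*Payoffs along the chain.* We can therefore choose a rational combination $F_i^k$ of these polynomials whose derivative in $x_i^k$ is $M_i^k$ times

$$
\begin{cases}
x_{i+1}^k-1, & i\text{ even},\\
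x_{i+1}^k-x_{i-1}^k, & i\text{ odd},\ i<m-1,\\
c-q(x_{m-2}^k,\xi_k), & i=m-1.
\end{cases} \tag{7}
$$

For a large rational $c$, the solution $z$ of $q(z,\xi)=c$ is positive for $\xi\in[1,2]$ and has the form
$$
\zeta(\xi)=c_0+\frac{c_1}{\xi+c_2},\qquad c_1>0,\ c_2\ge0 .
$$
Give the variables of odd index the interval $[\frac12,\frac32]$. Give those of even index $i$ positive intervals $I_i$, such that the interior of $I_{m-2}$ contains $\zeta([1,2])$ and the interior of $I_{i-2}$ contains $I_i$.

*The payoff at $B$.* By (e), the only even index below $m$ that occurs in $T_0^k$ is $0$. When all odd variables equal $1$, symmetry and fact 4 show that the derivative of $T_0^1+T_0^2$ in $x$ is a positive multiple of $x_0^1-x_0^2$.

Rescale this payoff, and add at $V_B$ a charge for sending signal $1$, proportional to a parameter $\theta$. By (c), the expected charge involves no chain decision other than $B$ and $P_{m-1}$. We obtain a payoff $F_m$ whose derivative in $x$, when the odd variables equal $1$, is
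$$
x_0^1-x_0^2-\theta. \tag{8}
$$

*Decisions with a common owner.* For $\varepsilon>0$, pay $\varepsilon^{m-i}(F_i^1+F_i^2)$ to the owner of each $P_i$ with $i<m$, and pay $F_m$ to the owner of $B$.

By fact 1, $F_j^k$ involves only indices at least $j-1$, and $P_{j-1}$ has a different owner from $P_j$. By (a), $F_m$ involves no variable of its recipient except $x$. Hence the derivative of an owner's total payoff in $x_i^k$, divided by $\varepsilon^{m-i}$, is that of $F_i^k$ plus $\varepsilon$ times a polynomial. The same holds for $x$ and $F_m$. In terms of these normalized derivatives, the conditions of Lemma 5.1(ii) also make sense at $\varepsilon=0$.

*The solution at $\varepsilon=0$.* Let $i$ be odd. If its expression in (7) is positive, then $x_i^k=\frac32$. This forces $x_{i-1}^k$ to its upper end, which makes the expression negative. The opposite sign is excluded likewise. So the expression vanishes, $x_{i-1}^k$ is interior, and $x_i^k=1$.

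All even variables with signal $k$ therefore equal $\zeta(\xi_k)$. For $\theta$ near $0$, (8) then determines $x$ as the unique solution in $[1,2]$ of
$$
\frac{c_1}{x+c_2}-\frac{c_1}{3-x+c_2}=\theta. \tag{9}
$$

At $\theta=0$ the whole solution is unique and interior, with $x=\frac32$. The Jacobian of the normalized derivatives is nonsingular there. Indeed, in the linearized system the even equations force the odd increments to vanish. The odd equations then express the even increments in terms of that of $x$, and (8) forces this to vanish because $\zeta'<0$.

*Perturbation.* By compactness, for $(\theta,\varepsilon)$ near $(0,0)$ every solution is close to this one, and hence interior. By the implicit function theorem it is unique, and its coordinate $x(\theta,\varepsilon)$ is analytic. As a coordinate of a nonsingular solution of rational polynomial equations, this function satisfies an irreducible polynomial $R\in\mathbb Q[\theta,\varepsilon,X]$.

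The degree of $R$ in $X$ is at least two. Otherwise $R=aX-b$ with $a,b$ coprime, and $x(\theta,0)$ would be a rational function. But by (9) it is the inverse of a rational function of degree two.

We now use Hilbert's irreducibility theorem in the following form (Serre, 1992, Chapter 3). For an irreducible $R$ of degree at least two in $X$, the rational pairs $(\theta,\varepsilon)$ at which $R$ has no rational root are dense in $\mathbb R^2$. Choose such a pair near $(0,0)$, with $\varepsilon>0$. The game is rational, and $x$ is irrational in every equilibrium. □

This completes the proof of Theorem 3.2.

**Proof of Corollary 3.1.** By (3), all reliance holds through the one outcome node. A trio exists exactly when some component involves three agents. In that case there is a tight trio, since otherwise the decisions $P_0,P_1,P_2$ of Lemma 5.2 would form one. Apply Theorems 3.1 and 3.2. □

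## 6. Related work

The relevance graph and the decomposition into components are due to Koller and Milch (2003). Sufficient recall (Milch and Koller, 2008) extends the single-agent solubility condition of Lauritzen and Nilsson (2001). Existence of equilibria under it is known (Hammond et al., 2023; Fox et al., 2023). Blum et al. (2006) solve MAIDs by numerical continuation. To our knowledge, no graphical characterization of rational solvability has been given for these models.

The classical positive results concern particular classes. They include bimatrix games (Lemke and Howson, 1964), polymatrix games (Howson, 1972), and two-player games with perfect recall, through the sequence form (Romanovskii, 1962; Koller et al., 1996). Backward induction extends the bimatrix case to two-player stochastic games with a finite horizon. Diagrams of all these kinds have no trio. Parthasarathy and Raghavan (1981) study the analogous ordered field property for infinite horizons, which our model does not cover. Lanctot et al. (2012) and Gimbert et al. (2025) identify other tractable forms of imperfect recall in game trees. Identity (4) is a version of the performance difference lemma (Kakade and Langford, 2002). Theorem 4.1 is what makes its weight $w_D$ independent of the other agents.

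On the negative side, Bubelis (1979) realizes arbitrary real algebraic numbers in three-player games. Datta (2006) uses graphs to count complex solutions of generic equilibrium equations. We need instead to control every equilibrium on an arbitrary given diagram. Our comparison gadgets are in the style of Daskalakis et al. (2009). The hidden labels resemble the number-on-the-forehead model of Chandra et al. (1983).

## 7. Discussion and future work

For diagrams with shared utility nodes, sufficient recall and private shocks, a test on the graph decides whether all rational games have rational equilibria. The test takes polynomial time: compute the components, and count the owners above each utility node within each component.

Three questions remain. When there is a trio but no tight one, we prove irrationality but not FIXP-hardness. Without shocks the criterion is sound but not complete, and Example 3.3 suggests first removing the observations that agents can jointly ignore. Finally, we do not classify diagrams whose utility nodes belong to individual agents. Theorem 3.1 applies to them whenever its hypotheses hold after all utility nodes are treated as shared, but their sparser relevance graphs allow further rational cases.
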